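# Pareto Libraries of Near-Optimal Size for One-Shot Pruning of Gaussian-Perturbed Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-objective one-shot pruning aims to prune a layer once and then serve any weighting of $m$ tasks. We study how many pruned models this takes, when each may keep $s$ weights per output and competes with the best model that keeps $k<s$. Let the $c\times d$ weight matrix be a fixed matrix plus Gaussian noise, and let the calibration data be arbitrary but independent of the noise. For fixed $\varepsilon>0$, $s>(1+\varepsilon)k$ and $m\log m\ll kd$, we construct $O(mB^{m-1}\log(mB))$ models, where $B=s/(s-(1+\varepsilon)k)$, that with high probability approximate the optimal reconstruction error for every preference. The approximation factor depends on $\varepsilon$, $s/k$, $c/k$ and the relative noise level, but not on the data. When $c\ge mk$, no finite factor allows a base below $(s+m)/(s+m-k)$. For data that may depend on the weights, we find a threshold at $d=c$. If $d/c$ is at least a constant greater than one, $2^{O(m)}$ models with $s=O(k\log(ec/k))$ still give a data-independent factor. If $d<c$, two tasks can force $(c-d-s)/s$ models.

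## 1 Introduction

One-shot pruning compresses a large language model layer by layer, by minimizing a reconstruction error on calibration data [2–4]. Text, mathematics and code lead to different pruned models. Chen et al. [1] therefore treat pruning as a multi-objective problem. Their method, MOSP, stores a few sparse models with a common core and combines them once a user states a preference.

Their analysis concerns the convergence of the iterates. It leaves open the question behind the method: can a small object, computed once, be provably good for every preference?

There are two obstacles. Even for one preference, the problem is sparse regression, whose worst-case guarantees deteriorate with the condition number [6, 7]. Moreover, general bounds on approximate Pareto sets grow with the range of the losses [13, 14]. Both quantities depend on the activations, which the designer does not control.

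We remove both dependencies for weights with a Gaussian component, at the price of slack in the budget and a data-independent factor in the error. The main idea is a change of coordinates. Each preference determines how much of the sparsity budget each task consumes, and this correspondence has an order-preserving inverse. Covering all preferences then reduces to covering a simplex, a problem in which the data no longer appear.

Our contributions are:

- For data independent of the noise, we construct a library that serves all preferences with high probability (Theorem 1). Merging its columns approximately dominates every Pareto point, including those that weighted sums miss (Corollary 1).
- For $c\ge mk$, we prove a lower bound whose exponential base matches ours as $\varepsilon\to0$ and $m/(s-k)\to0$ (Theorem 4). The optimal base is thus $s/(s-k)$.
- If a selection step is allowed at serving time, the same assumptions give a shared support of $O(ms)$ rows (Theorem 2). At least $mk$ rows can be necessary.
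- For data that depend arbitrarily on the weights, such guarantees survive in expanding layers with a larger budget (Theorem 3), and fail in contracting layers (Theorem 5).

## 2 Background

### 2.1 One-Shot Pruning

Let $\widehat W\in\mathbb R^{c\times d}$ be a layer with $c$ inputs and $d$ outputs. For a positive semidefinite $H$, define

$$f_H(W)=\operatorname{tr}\big((\widehat W-W)^\top H(\widehat W-W)\big),\qquad \mathrm{OPT}_k(H)=\min_{\|W\|_0\le kd}f_H(W).$$

The integer $k\ge1$ is the average number of weights per output, and the competitor may place them anywhere. We write $\|\cdot\|$ for the spectral or Euclidean norm. For nonnegative vectors, $|x|=\sum_jx_j$ and inequalities are coordinatewise.

SparseGPT [2], Wanda [3] and ALPS [4] are heuristics for this problem. For general sparse regression, the best polynomial-time guarantee multiplies the sparsity by the restricted condition number [6]. This is essentially optimal under a small-set expansion hypothesis [7].

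### 2.2 Effective Dimension and Column Selection

The effective dimension of $H$ is $D(H)=\operatorname{tr}\big(H(H+I)^{-1}\big)$. It has been used to analyze neuron pruning [12] and determinantal column selection [11]. Since matrix inversion reverses the semidefinite order, positive semidefinite $A,A'$ satisfy

$$D(A)\le D(A+A')\le D(A)+D(A'),\qquad D(A)\le\min\{\operatorname{tr}A,\operatorname{rank}A\}.\tag{1}$$

For one fixed Hessian we use established tools: volume sampling [9, 10] and a counting argument of the kind used for sparse approximation of Gaussian vectors [8]. Our concern is uniformity over preferences and over Hessians. Fair column selection [18] seeks one subset for the worst group. Kressner and Lam [17] sketch parameter-dependent matrices, with bounds that hold on average or involve a Lipschitz constant.

### 2.3 Approximate Pareto Sets

For losses in $[1,R]$, Papadimitriou and Yannakakis [13] give $(1+\varepsilon)$-approximate Pareto sets of size $O(\varepsilon^{-1}\log R)^{m-1}$. Recent portfolio bounds depend on the imbalance between objectives [14] or allow an additive error [15]. These results need no budget slack, but they call a single-objective solver. Compton et al. [16] remove $R$ for convex sets of rewards. Convexity does not suffice for losses, as the set $\{f_1f_2\ge1\}$ shows.

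## 3 Pruning for All Preferences

Task $j$ has activations $X^{(j)}$ and Hessian $H_j=X^{(j)\top}X^{(j)}+\gamma I$. The damping $\gamma>0$ is arbitrary and appears in none of our bounds, so the $H_j$ are arbitrary positive definite matrices. A preference is a nonzero $\lambda\in\mathbb R^m_{\ge0}$. Put $H_\lambda=\sum_j\lambda_jH_j$, $f_j=f_{H_j}$ and $f_\lambda=\sum_j\lambda_jf_j$.

**Definition.** A *$(k,s,\alpha)$-library* is a finite set $\mathcal L$ of matrices, each with at most $sd$ nonzero entries, such that

$$\min_{W\in\mathcal L}f_\lambda(W)\le\alpha\,\mathrm{OPT}_k(H_\lambda)\quad\text{for every preference }\lambda.$$

This condition is unchanged when $\lambda$ is rescaled. In the upper bounds we assume

$$\widehat W=W_0+\sigma G,\qquad \Gamma:=\frac{\|\widehat W\|^2}{\sigma^2d},\tag{2}$$

where $W_0$ is fixed, $\sigma>0$, and $G$ has independent standard Gaussian entries. If $W_0=0$, then $\Gamma\le(2+\sqrt{c/d})^2$ with probability at least $1-e^{-d/2}$.

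### 3.1 Two Direct Approaches

**Approach 1: One model.** Prune once on the concatenated data.

*Limitation.* A model that serves all preferences may need $mk$ full rows (Theorem 4).

**Approach 2: A grid of preferences.** Prune separately at every point of a multiplicative grid.

*Limitation.* A tiny $\lambda_j$ matters when $H_j$ is large in directions that the other tasks ignore. The grid must therefore grow with the range of the spectra.

### 3.2 Proposed Method

#### 3.2.1 Budget Shares

Define the *share* of task $j$ by

$$x_j(\lambda)=\lambda_j\operatorname{tr}\big(H_j(H_\lambda+I)^{-1}\big),\qquad\text{so that}\quad |x(\lambda)|=D(H_\lambda).$$

This is the total ridge leverage of that task's data.

**Proposition 1.** *For every $q\ge0$ with $|q|<c$, there is a unique $\lambda(q)\ge0$ with $x(\lambda(q))=q$. Moreover, $x(\lambda)\le x(\lambda')$ implies $\lambda\le\lambda'$.*

Thus rounding all shares up can only increase the loss of every model, while the total budget $|x|$ changes little. The entries of $\lambda$ may meanwhile change by arbitrarily large factors. The proof, in Appendix A.1, adapts the comparison argument for interference functions [19] and the log-determinant scaling of [20].

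#### 3.2.2 Building the Library

Fix a real $K>0$ and an integer $s$ with $K<s<c$, and put $B=s/(s-K)$.

1. Choose a set $Q\subset\{q\ge0:|q|=s\}$ such that every $x\ge0$ with $|x|\le K$ satisfies $x\le q$ for some $q\in Q$ (Lemma 2). This step ignores the data.
2. For each $q\in Q$, compute $\lambda(q)$.
3. Select at most $s$ inputs by derandomized volume sampling on $H_{\lambda(q)}$ (Lemma 1). Refit these rows by least squares to obtain $W_q$.

**Theorem 1.** *Let $m\ge2$, $\varepsilon>0$ and $K=(1+\varepsilon)k<s<c$. Assume (2), with $H_1,\dots,H_m\succ0$ independent of $G$. The method returns at most*

$$4mB^{m-1}\log(1+m^2B)$$

*models, each with at most $s$ nonzero rows. With probability at least $1-(3m(1+1/\varepsilon))^me^{-kd}$, they form a $(k,s,\alpha)$-library with*

$$\alpha=\Gamma\cdot\frac{2(s+1)}{\varepsilon k}\Big(\frac{e^2c}{k}\Big)^{4/\varepsilon}.$$

The proof is in Appendix A. At a fixed density $k/c$, any fixed relative slack gives $\alpha=O(\Gamma)$. The parameter $\varepsilon$ need not be small. Taking $\varepsilon=\log(e^2c/k)$ and $s=\lceil2K\rceil$ gives $B\le2$ and $\alpha\le C\Gamma$ for an absolute constant $C$.

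#### 3.2.3 Inference

We store the $m$ losses of each model. Given $\lambda$, we return the model with the smallest weighted loss. Merging also reaches the nonconvex parts of the Pareto front.

**Corollary 1.** *Suppose every model of a $(k,s,\alpha)$-library has at most $s$ nonzero rows. For every $W^*$ with $\|W^*\|_0\le kd$, there is a $W$ with $\|W\|_0\le s(d+m)$ and*

$$f_j(W)\le\alpha f_j(W^*)\qquad(j=1,\dots,m).$$

*Each column of $W$ is a convex combination of the corresponding library columns.*

The proof is in Appendix A.5.

#### 3.2.4 A Shared Support

The exponential size can be avoided by postponing the selection step.

**Theorem 2.** *In the setting of Theorem 1, one can compute a set $U$ of $O(ms)$ inputs, a scalar for each of them, and a matrix $\overline W$ supported on the rows $U$, with the following property. Given any $\lambda$, these data and the blocks $(H_j)_{UU}$ suffice to compute a model $W_\lambda$ with at most $s$ nonzero rows, all in $U$. With the probability stated in Theorem 1,*

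$$f_\lambda(W_\lambda)\le40B\alpha\,\mathrm{OPT}_k(H_\lambda)\quad\text{for all }\lambda.$$

The dense layer can then be discarded. The proof, in Appendix B, applies the sparsification approach of [23] to all tasks at once.

#### 3.2.5 Computation Cost

We count arithmetic operations and treat eigendecomposition as a primitive. Each library model costs one smooth convex minimization in $m$ variables, taken as exact, and polynomially many further operations. Both stages of Theorem 2 are polynomial in $c$, $d$ and $m$. No sparse regression solver is called.

#### 3.2.6 Extension to Weight-Dependent Data

Training couples weights and activations. For layers with more outputs than inputs, we can allow any such coupling.

**Theorem 3.** *Assume (2) and $c\le(1-\eta)d$ with $0<\eta<1$. Let $r$ be an integer with $2k/\eta\le r<c/4$, and put*

$$\alpha=5\Gamma e^{42/\eta}(ec/k)^{4k/(\eta r)}.$$

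*With probability at least $1-e^{-rd}$, the following hold simultaneously.*

*(a) For every $m\ge2$ and all $H_1,\dots,H_m\succ0$, the method with $K=2r$ and $s=4r$ returns a $(k,4r,\alpha)$-library of size at most $m2^{m+1}\log(1+2m^2)$. The error bound of Theorem 2 also holds.*

*(b) For every $H\succeq0$, a model with at most $4r$ nonzero rows and error at most $\alpha\,\mathrm{OPT}_k(H)$ can be found in polynomial time.*

If also $r\ge k\log(ec/k)$, then $\alpha\le5\Gamma e^{46/\eta}$.

The proof, in Appendix C, establishes a quantitative form of Valiant's matrix rigidity [25]. No change of $kd$ entries, however large, creates $r$ small singular values. Sign patterns were used to prove exact rigidity in [26].

## 4 Lower Bounds

The bounds in this section apply to arbitrary unstructured models and to every finite $\alpha\ge1$. Proofs are in Appendix D.

### 4.1 The Optimal Base

**Theorem 4.** *Let $m\ge2$, $s\ge k$ and $c\ge mk$. There are diagonal Hessians $H_1(\tau),\dots,H_m(\tau)\succ0$, not depending on the weights, with the following property. For every $\widehat W$ without zero entries, every $\alpha$, and all sufficiently small $\tau>0$, every $(k,s,\alpha)$-library has at least*

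$$\frac1{e(m+1)^{3/2}}\Big(\frac{s+m}{s+m-k}\Big)^{m-1}$$

*models, and their supports together contain $mk$ full rows.*

Under (2), this conclusion holds with probability tending to one as $\tau\to0$. It therefore applies in the setting of Theorem 1. Taking $s=k$ shows that some slack is necessary for a library size independent of $k$.

### 4.2 Contracting Layers

**Theorem 5.** *Let $s\ge k$ and $n=c-d-s\ge1$. Suppose every $d$ rows of $\widehat W$ are linearly independent, as holds almost surely under (2).*

*(a) For every $\alpha$, there are $H_1,H_2\succ0$, depending on $\widehat W$, for which every $(k,s,\alpha)$-library has at least $n/s$ models and uses at least $n$ rows.*

*(b) From $\widehat W$ and any linear system in $n$ unknowns, one can compute in polynomial time an $H\succeq0$ with the following property. If the system has a $k$-sparse solution, then any $W$ with $\|W\|_0\le sd$ and $f_H(W)\le\alpha\,\mathrm{OPT}_k(H)$ yields an $s$-sparse solution.*

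The sparsest solution of a linear system is NP-hard to approximate within any constant [5]. Hence, for $d\le(1-\eta)c$ with $\eta$ fixed and $s=O(k)$, achieving any finite $\alpha$ on all Hessians is NP-hard. Theorems 3 and 5 place the threshold for weight-dependent data at aspect ratio one.

## 5 Conclusion

Budget shares turn multi-objective pruning into a covering problem on a simplex. For Gaussian-perturbed weights and independent data, this gives libraries whose exponential base approaches the optimum $s/(s-k)$, whatever the conditioning of the activations. In expanding layers, the construction tolerates data chosen after the weights, with a larger budget.

*Limitations.* The results concern the reconstruction error of one layer and do not enforce N:M patterns. The approximation factors are large, especially in Theorem 3, and we make no empirical claim. We leave open whether libraries of dimension-free size can achieve factor $1+\varepsilon$ at budget $(1+\varepsilon)k$.

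## A Proof of Theorem 1

We use three lemmas, proved in Sections A.2–A.4.

**Lemma 1.** *From $Y^\top Y$ and an integer $s\ge1$, one can compute in polynomial time a square matrix $Z$ with at most $s$ nonzero rows such that $\|Y-YZ\|_F^2\le b(s+1)$ for every $b>0$ with $D(Y^\top Y/b)\le s$.*

**Lemma 2.** *Let $m\ge2$, $0<K<s$ and $B=s/(s-K)$. Let $N$ be the least size of a set $Q\subset\{q\ge0:|q|=s\}$ such that every $x\ge0$ with $|x|\le K$ lies below some $q\in Q$. Then*

$$\frac{B^{m-1}}{e(m+1)^{3/2}}\le N\le4mB^{m-1}\log(1+m^2B).$$

**Lemma 3.** *Assume (2). For fixed $H\succeq0$, $0<n\le d(D(H)-k)$ and $\beta\ge1$,*

$$\Pr\big[\mathrm{OPT}_k(H)\le\sigma^2n/\beta\big]\le(ec/k)^{kd}\beta^{-n/2}.$$

*Proof of Theorem 1.* Lemma 2 gives the size of the library. For $q\in Q$, apply Lemma 1 to $Y=H_{\lambda(q)}^{1/2}$ with $b=1$. The model is $W_q=Z\widehat W$.

Rescale a given preference so that $D(H_\lambda)=K$. This is possible because $H_\lambda\succ0$ and $K<c$. Choose $q\in Q$ with $x(\lambda)\le q$. Proposition 1 gives $\lambda\le\lambda(q)$, so

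$$f_\lambda(W_q)\le f_{\lambda(q)}(W_q)=\|(Y-YZ)\widehat W\|_F^2\le(s+1)\|\widehat W\|^2.\tag{3}$$

It remains to show that

$$\mathrm{OPT}_k(H_\lambda)\ge\frac{(s+1)\|\widehat W\|^2}{\alpha}\quad\text{whenever }D(H_\lambda)=K.\tag{4}$$

Round each share of $\lambda$ down to a multiple of $\varepsilon k/(2m)$, obtaining $y$. Then $|y|\ge k+\varepsilon k/2$, and Proposition 1 gives $\lambda(y)\le\lambda$. There are at most $(3m(1+1/\varepsilon))^m$ possible vectors $y$.

Apply Lemma 3 to each $H_{\lambda(y)}$, with $n=\varepsilon kd/2$ and $\beta=(e^2c/k)^{4/\varepsilon}$. Each failure probability is at most $e^{-kd}$. If there is no failure, every rescaled preference satisfies

$$\mathrm{OPT}_k(H_\lambda)\ge\mathrm{OPT}_k(H_{\lambda(y)})\ge\sigma^2n/\beta,$$

which is (4). ∎

### A.1 Proof of Proposition 1

Suppose $x(\lambda)\le x(\lambda')$ but $\lambda\not\le\lambda'$. A share is positive exactly when its weight is, so $\lambda_j>0$ implies $\lambda'_j>0$. Let $\theta>1$ be the maximum of $\lambda_j/\lambda'_j$ over these indices, attained at $j$. Then $H_\lambda+I\prec\theta(H_{\lambda'}+I)$. Inverting gives

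$$x_j(\lambda)=\theta\lambda_j'\operatorname{tr}\big(H_j(H_\lambda+I)^{-1}\big)>x_j(\lambda'),$$

a contradiction. This proves monotonicity, and hence uniqueness.

For existence, set $\lambda_j=0$ where $q_j=0$ and discard those indices. Consider

$$\Phi(t)=\log\det\Big(I+\sum_je^{t_j}H_j\Big)-\langle q,t\rangle.$$

By Cauchy–Binet, the determinant is a polynomial in the $e^{t_j}$ with nonnegative coefficients, so $\Phi$ is convex. Choose $\gamma_0\in(0,1]$ with all $H_j\succeq\gamma_0I$, and put $u=\max\{0,\max_jt_j\}$. Then

$$\Phi(t)\ge c\log\gamma_0+(c-|q|)u+\sum_jq_j(u-t_j),$$

which tends to infinity with $\|t\|$. At a minimizer, $0=\nabla\Phi(t)=x(e^t)-q$. ∎

### A.2 Proof of Lemma 1

If $\operatorname{rank}Y\le s$, select a column basis, which gives zero error. Otherwise let $\mu_i$ be the positive eigenvalues of $Y^\top Y$, let $e_t$ be their elementary symmetric polynomials, and put $\rho=e_{s+1}/e_s$.

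Derandomized volume sampling finds, in polynomial time, $s$ columns such that projecting $Y$ onto their span has squared Frobenius error at most $(s+1)\rho$ ([9]; see [10, Section 1.2]). Let $YZ$ be this projection. Any matrix with the same Gram matrix may be used for the computation. We must show $\rho\le b$.

Let $e_t^{(i)}$ omit $\mu_i$, and put $\rho_i=e_s^{(i)}/e_{s-1}^{(i)}$. Newton's inequalities give $e_{s+1}^{(i)}\le\rho_ie_s^{(i)}$. Therefore

$$e_{s+1}=e_{s+1}^{(i)}+\mu_ie_s^{(i)}\le\rho_i\big(e_s^{(i)}+\mu_ie_{s-1}^{(i)}\big)=\rho_ie_s,$$

so $\rho\le\rho_i$. It follows that

$$s=\sum_i\frac{\mu_ie_{s-1}^{(i)}}{e_s}=\sum_i\frac{\mu_i}{\mu_i+\rho_i}\le\sum_i\frac{\mu_i}{\mu_i+\rho}.$$

If $\rho>b$, the last sum is less than $D(Y^\top Y/b)\le s$, which is impossible. ∎

### A.3 Proof of Lemma 2

**Upper bound.** We use a random covering, as in [21]. Round each coordinate of $x$ up to a multiple of $(s-K)/m^2$. There are at most $(1+m^2B)^m$ resulting vectors $y$, each with $|y|\le K+(s-K)/m$. For $q$ uniform on the simplex $|q|=s$,

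$$\Pr[q\ge y]=(1-|y|/s)^{m-1}\ge\frac{(1-1/m)^{m-1}}{B^{m-1}}\ge\frac1{eB^{m-1}}.$$

With $\lfloor4mB^{m-1}\log(1+m^2B)\rfloor$ independent samples, the expected number of uncovered vectors $y$ is less than one.

**Lower bound.** For $\theta>0$, let $\nu=(\delta_0+\theta\,dx)^{\otimes m}$ on $\mathbb R_{\ge0}^m$. The atom at zero is suggested by the optimal input of the exponential noise channel [22]. Every box with $|q|=s$ has the same weighted mass:

$$\int_{0\le x\le q}e^{\theta|x|}d\nu=\prod_je^{\theta q_j}=e^{\theta s}.$$

Fix $t\in\{1,\dots,m\}$ and put $v=\theta K$. The boxes cover the points with $|x|\le K$ and exactly $t$ nonzero coordinates. Hence

$$Ne^{\theta s}\ge\binom mt\int_0^v\frac{e^uu^{t-1}}{(t-1)!}\,du\ge\binom mt\frac{e^vv^t}{(v+t)(t-1)!}.$$

The last step uses $(e^uu^t)'\le(v+t)e^uu^{t-1}$ on $[0,v]$.

Take $\theta=t/(s-K)$, so that $v=t(B-1)$ and $\theta s=v+t=tB$. Since $t!\le e\sqrt t\,(t/e)^t$,

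$$N\ge\binom mt\frac{(B-1)^t}{e\sqrt m\,B}.$$

This also holds for $t=0$, because $N\ge1$. Summing over $t=0,\dots,m$ gives $(m+1)N\ge B^{m-1}/(e\sqrt m)$. ∎

### A.4 Proof of Lemma 3

Scale so that $\sigma=1$. Fix a support of size $kd$, with $k_l$ entries in column $l$. The least error on this support is

$$E=\sum_l\widehat w_l^\top M_l\widehat w_l,\qquad M_l=H^{1/2}(I-P_l)H^{1/2},$$

where $P_l$ is an orthogonal projection of rank at most $k_l$. By (1), $D(M_l)\ge D(H)-k_l$, so $\sum_lD(M_l)\ge n$.

For $\mu\ge0$ and $p=\mu/(1+\mu)$, concavity of the logarithm gives

$$\log(1+\beta\mu)=\log(1-p+\beta p)-\log(1-p)\ge p(1+\log\beta).$$

The columns $\widehat w_l$ are independent Gaussians with identity covariance. Whatever their means,

$$\mathbb E\,e^{-\beta E/2}\le\prod_l\det(I+\beta M_l)^{-1/2}\le(e\beta)^{-n/2}.$$

Markov's inequality gives $\Pr[E\le n/\beta]\le\beta^{-n/2}$. There are $\binom{cd}{kd}\le(ec/k)^{kd}$ supports. ∎

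### A.5 Proof of Corollary 1

Let $W_i$ be the library models. For every $\lambda$, we have $\min_if_\lambda(W_i)\le\alpha f_\lambda(W^*)$. The minimax theorem gives a probability vector $p$ with $\sum_ip_if_j(W_i)\le\alpha f_j(W^*)$ for all $j$.

Let $f_{jl}$ be the contribution of column $l$ to $f_j$. The polytope

$$z_{li}\ge0,\qquad\sum_iz_{li}=1\ \ (l\le d),\qquad\sum_{l,i}z_{li}f_{jl}(W_i)\le\alpha f_j(W^*)\ \ (j\le m)$$

contains $z_{li}=p_i$. A vertex has at most $d+m$ nonzero coordinates. At such a vertex, define column $l$ of $W$ by combining the library columns with weights $z_{li}$. Each library column has at most $s$ nonzero entries, and each $f_{jl}$ is convex. Both claims follow. ∎

## B Proof of Theorem 2

We use the following theorem of [24]. Given positive semidefinite $A_i$ of order $n$ with sum $A$, one can compute in polynomial time weights $p_i\ge0$, only $O(n)$ of them nonzero, such that $A\preceq\sum_ip_iA_i\preceq2A$.

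**Construction.** Let $V$ be an orthonormal basis for the span of the top $s$ eigenvectors of all the $H_j$, and put $\Pi=I-VV^\top$. Apply the theorem to

$$A_i=v_iv_i^\top\oplus\operatorname{diag}\big((\Pi H_j\Pi)_{ii}\big)_{j\le m},$$

where $v_i^\top$ is row $i$ of $V$. These matrices have order at most $m(s+1)$. We obtain $P=\operatorname{diag}(p)$, with a support $U$ of size $O(ms)$, such that

$$I\preceq V^\top PV\preceq2I,\qquad\operatorname{tr}(P\Pi H_j\Pi)\le2\operatorname{tr}(H_j\Pi).\tag{5}$$

Put $F=P^{1/2}V(V^\top PV)^{-1}V^\top$ and $\overline W=F\widehat W$. Then $\|F\|\le1$ and $V^\top P^{1/2}F=V^\top$.

Given $\lambda$, let $X=H_\lambda^{1/2}$ and $Y=XP^{1/2}$. The Gram matrix $Y^\top Y$ depends only on the stored data. Take $Z$ from Lemma 1 and return $W_\lambda=P^{1/2}Z\overline W$.

**Analysis.** The guarantee of Lemma 1 is invariant under rescaling, so assume $D(H_\lambda)=K$. Let $T(H)$ be the sum of all but the $s$ largest eigenvalues of $H$. It is a minimum of linear functions of $H$, and hence superadditive. Therefore

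$$\|X\Pi\|_F^2\le\sum_j\lambda_jT(H_j)\le T(H_\lambda)\le s+1.$$

The last step holds because Lemma 1 approximates $X$ by a matrix of rank at most $s$. By (5), $Y_2=X\Pi P^{1/2}$ satisfies $\|Y_2\|_F^2\le2(s+1)$. Since $X-YF=X\Pi-Y_2F$,

$$\|X-YF\|_F\le(1+\sqrt2)\sqrt{s+1}.$$

Next, $Y=XVV^\top P^{1/2}+Y_2$, so (5) gives $YY^\top\preceq4H_\lambda+2Y_2Y_2^\top$. Put $b=4(s+1)/(s-K)$, which lies in $[4,8B]$. By (1),

$$D(Y^\top Y/b)=D(YY^\top/b)\le K+4(s+1)/b=s.$$

Thus $\|Y-YZ\|_F^2\le b(s+1)$. Finally,

$$X(\widehat W-W_\lambda)=\big[(X-YF)+(Y-YZ)F\big]\widehat W,$$

so

$$f_\lambda(W_\lambda)\le(1+\sqrt2+\sqrt b)^2(s+1)\|\widehat W\|^2\le40B(s+1)\|\widehat W\|^2.$$

Combining this with (4) finishes the proof. ∎

## C Proof of Theorem 3

The entries of a sparse competitor are unbounded, so a fine net over competitors is unavailable. We count sign patterns instead.

**Lemma 4.** *Let $\varphi:\mathbb R^p\to\mathbb R^n$ be a polynomial map of degree at most two, with $1\le p\le n$. Let $g$ be Gaussian with identity covariance and any mean. For every integer $L\ge1$,*

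$$\Pr\big[\exists z:\ \|g-\varphi(z)\|\le\sqrt n/L\big]\le(256e)^nL^{p-n}.$$

*Proof of Theorem 3.* Scale so that $\sigma=1$. Put

$$L=\Big\lceil\big(e^{10}(ec/k)^{k/r}\big)^{2/\eta}\Big\rceil,\qquad\beta=e^{42/\eta}(ec/k)^{4k/(\eta r)}\ge4L^2.$$

We claim that, with probability at least $1-e^{-rd}$,

$$\|V^\top(\widehat W-W)\|_F>\frac{\sqrt{rd}}{2L}\tag{6}$$

for every $W$ with $\|W\|_0\le kd$ and every $V\in\mathbb R^{c\times r}$ with orthonormal columns.

By a volume argument, these matrices $V$ contain a $1/2$-net in spectral norm of size at most $5^{cr}$. Suppose (6) fails at $(V,W)$. Let $V_0$ be a net point with $\|V-V_0\|\le1/2$, and let $V_1$ be a fixed orthonormal basis for its orthogonal complement.

The matrix $A=V_0^\top V$ satisfies $\|A-I\|\le1/2$, so $\|A^{-1}\|\le2$. Also, $VA^{-1}=V_0+V_1E$ for some $E\in\mathbb R^{(c-r)\times r}$. Hence

$$\|V_0^\top\widehat W-\varphi(E,W)\|_F\le\frac{\sqrt{rd}}L,\qquad\varphi(E,W)=(V_0+V_1E)^\top W-E^\top V_1^\top\widehat W.$$

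Fix $V_0$ and a support of size $kd$. Condition on $V_1^\top\widehat W$, which is independent of $V_0^\top\widehat W$. Then $\varphi$ is a fixed quadratic map, and Lemma 4 applies with $n=rd$ and $p=r(c-r)+kd$. Here

$$n-p\ge\eta rd-kd\ge\eta rd/2.$$

A union bound over net points and supports bounds the failure probability by

$$5^{cr}(ec/k)^{kd}(256e)^{rd}L^{-\eta rd/2}\le e^{-rd},$$

since $c\le d$ and $1280e<e^9$. This proves the claim.

Now let $R=\widehat W-W$, and apply (6) to the $r$ lowest eigenvectors of $RR^\top$. The $r$-th smallest eigenvalue is then at least $d/\beta$. Thus $RR^\top\succeq(d/\beta)\Pi$ for an orthogonal projection $\Pi$ of corank $r$. By (1), $D(H)\le\operatorname{tr}(H\Pi)+r$ for every $H\succeq0$. Consequently,

$$\mathrm{OPT}_k(H)\ge\frac d\beta\big(D(H)-r\big)\quad\text{for all }H\succeq0.\tag{7}$$

With $K=2r$ and $s+1\le5r$, this gives (4) with $\alpha=5\Gamma\beta$ for all Hessians at once. Inequality (3) and Appendix B are otherwise deterministic, so (a) follows.

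For (b), apply Lemma 1 to $H^{1/2}$ with $s=4r$ and return $Z\widehat W$. If $\operatorname{rank}H\le4r$, the error is zero. Otherwise rescale, for the analysis only, so that $D(H)=2r$, and use (7). ∎

### C.1 Proof of Lemma 4

Let $\Psi_i$ be the distribution function of $g_i$. It is 1-Lipschitz. Define $\chi(y)_i=\lfloor L\Psi_i(y_i)\rfloor$. Then $\chi(g)$ is uniform on $\{0,\dots,L-1\}^n$.

By Warren's theorem [27], in the form that allows zero signs [28], $M\ge p$ polynomials of degree at most $\Delta$ in $p$ variables have at most $(8e\Delta M/p)^p$ sign patterns. The vector $\chi(\varphi(z))$ is determined by the signs of at most $nL$ polynomials of degree at most two. It therefore takes at most

$$(16enL/p)^p\le(16e)^nL^p$$

values, where we used $(en/p)^p\le e^n$.

If $\|g-\varphi(z)\|\le\sqrt n/L$, then

$$\|\chi(g)-\chi(\varphi(z))\|_1\le n+L\|g-\varphi(z)\|_1\le2n.$$

At most $2^n\binom{3n}n\le16^n$ integer vectors have $\ell_1$-norm at most $2n$. Multiplying the two counts and dividing by $L^n$ gives the bound. ∎

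## D Proofs of the Lower Bounds

### D.1 Proof of Theorem 4

Label $mk$ of the rows by pairs $(j,i)$, with $1\le j\le m$ and $1\le i\le k$. For $0<\tau<1$, let $H_j(\tau)$ be $\tau^{k+1}I$ plus the diagonal matrix with entry $\tau^i$ at each row $(j,i)$ and zeros elsewhere.

Given $x\ge0$ with $|x|\le k$, take $\lambda_j=\tau^{-\lfloor x_j\rfloor}$. Call row $(j,i)$ *required* if $i\le\lfloor x_j\rfloor$. The diagonal of $H_\lambda$ is at least $1$ on required rows and at most $(m+1)\tau$ elsewhere. There are at most $k$ required rows, and keeping them gives

$$\mathrm{OPT}_k(H_\lambda)\le(m+1)\tau\|\widehat W\|_F^2.$$

Let $w>0$ be the smallest absolute entry of $\widehat W$. A model with a zero in a required row has error at least $w^2$. If $\alpha(m+1)\tau\|\widehat W\|_F^2<w^2$, then a model serving $\lambda$ has no such zero.

For a library model $W$, let $a_j(W)$ count the rows $(j,i)$ without zeros, so that $|a(W)|\le s$. We have shown that every $x$ lies below $a(W)+\mathbf 1$ for some $W$. Increase these vectors to have sum exactly $s+m$, and apply Lemma 2 with $(k,s+m)$ in place of $(K,s)$. This gives the size bound. The choices of $x$ with a single coordinate equal to $k$ show that all $mk$ rows occur in full. ∎

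### D.2 Proof of Theorem 5

**An embedding.** Split $\widehat W$ into its first $n$ rows $\widehat W_1$ and its last $d+s$ rows $\widehat W_2$. Every nonzero vector in the range of $\widehat W_2$ has at most $d-1$ zeros, and hence more than $s$ nonzero entries. So $J=I-\widehat W_2\widehat W_2^+$ annihilates no nonzero $s$-sparse vector.

Given a system $(A,y)$ in $n$ unknowns and $M>0$, define

$$C=(y\mathbf 1^\top-A\widehat W_1)\widehat W_2^+,\qquad X=\begin{pmatrix}A&C\\0&MJ\end{pmatrix}.$$

Every column of $X\widehat W$ equals $(y,0)$. Under $H=X^\top X$, a model column $(u,v)$ therefore has error

$$\|Au+Cv-y\|^2+M^2\|Jv\|^2.\tag{8}$$

Every model with at most $sd$ nonzero entries has a column with at most $s$. Fix one such column in each model and call it the *light column*.

**Part (b).** Take $M=1$. A $k$-sparse solution $u$ gives $\mathrm{OPT}_k(H)=0$, by using $(u,0)$ in every column. The light column $(u',v')$ of any approximate minimizer then has zero error. By (8), $Jv'=0$, so $v'=0$ and $Au'=y$.

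**Part (a).** Fix $\tau>6\alpha dn$. Embed the two systems whose squared residuals are

$$g_\pm(u)=\Big(1-\sum_{i=1}^nu_i\Big)^2+\sum_{i=1}^n\tau^{\pm i}u_i^2.$$

By compactness, we can choose $M$ so that $M\|Jv\|\ge\|Cv\|$ for all $s$-sparse $v$ in both embeddings. On a light column, (8) is then at least $g_\pm(u)/2$. Add $\gamma I$ to both Hessians, which preserves this lower bound.

For $i=1,\dots,n$, consider $\lambda^{(i)}=(\tau^{-i},\tau^i)$. The model whose columns all equal the $i$-th coordinate vector has undamped error $2d$. For small enough $\gamma$, we thus have $\mathrm{OPT}_k(H_{\lambda^{(i)}})\le3d$ for every $i$.

If the light column of $W$ has $u_i=0$, then Cauchy–Schwarz gives

$$f_{\lambda^{(i)}}(W)\ge\frac\tau2\Big[\Big(1-\sum_{i'\ne i}u_{i'}\Big)^2+\sum_{i'\ne i}u_{i'}^2\Big]\ge\frac\tau{2n}>3\alpha d.$$

Hence a model serves $\lambda^{(i)}$ only if its light column uses row $i$. Each model serves at most $s$ of these $n$ preferences, and all $n$ rows must be used. ∎
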